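# On a criterion for asymptotic equivalence of the NPMLE of a monotone density and Grenander-type estimators in regular models with biased and incomplete data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the nonparametric maximum likelihood estimator (NPMLE) of a decreasing density is asymptotically equivalent to a Grenander-type estimator. The latter is built from an estimator of the distribution function whose local increments follow the efficient influence function. The i.i.d. observations may pass through selection bias and a general loss of information, both depending smoothly on an unknown parameter. We assume that the model is identifiable with information bounded below, and that the density is positive and Lipschitz on $[0,1]$ with almost everywhere negative derivative. The likelihood is maximized over densities that are constant on an initial interval of length of order $1/n$ and keep selection probabilities bounded below. Equivalence at a uniformly chosen point holds if and only if the data augmentation Markov chain of the model cannot leave its starting point and return at the next step. In that case the limit is Chernoff's distribution, scaled through the holding probability of the chain. When the moves of the chain have a density with at most a mild singularity, we obtain the equivalence and the limit at fixed points. This covers multi-sample biased sampling with random sample labels and unknown parameters in the weights.

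**MSC2020 subject classifications:** Primary 62G07, 62G20.

**Keywords and phrases:** Asymptotic equivalence, biased sampling, Chernoff's distribution, data augmentation, information operator, shape-constrained estimation.

## Contents

1. Introduction
2. Setting and notation
3. Consistency of the NPMLE $\hat g_n$
4. Asymptotic equivalence of $\tilde g_n$ and $\hat g_n$
5. Tightness of the inverse processes
6. Examples
7. Discussion

Appendix A. Proofs of auxiliary lemmas

## 1. Introduction

A variable of interest is often recorded only after some distortion. Its value may affect its chance of entering the sample [21], it may be censored or truncated [19], or it may be scrambled to protect a respondent [22]. When its density is decreasing, two estimators are available that need no bandwidth. One is the NPMLE $\hat g_n$ under the monotonicity constraint. The other is the Grenander-type estimator $\tilde g_n$, obtained by differentiating the least concave majorant of an efficient unconstrained estimator $\mathbb G_n$ of the distribution function.

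For direct observations the two coincide [8]. Their difference at a point is $o_p(n^{-1/3})$ under right censoring [14], and the same holds for a monotone baseline hazard in the Cox model [18]. Chan, Ling, Sit and Yam found the limit distribution of $\hat g_n$ in $s$-sample biased sampling [3] and then proved the equivalence for that model [4]. In [4] they ask whether the equivalence extends to other models, and they leave open the case of weights with unknown parameters.

Grenander-type estimators have a general limit theory [1, 23]. So does the NPMLE when each term of the log-likelihood involves a single value of the monotone function [2]. Selection bias and censoring destroy this separability. Groeneboom and Wellner [12] proposed, as a working hypothesis for interval censoring and deconvolution, that the off-diagonal terms of the likelihood can be ignored. Proofs in particular models rest on the theory of smooth functionals; see [10]. Groeneboom and Jongbloed [11] observed that such a term is not negligible in uniform deconvolution.

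We give a necessary and sufficient condition for the equivalence. Let $X$ be the sampled value and $Y$ the observation. Draw $X'$ from the conditional law of $X$ given $Y$. The transition from $X$ to $X'$ is one step of the data augmentation chain [17], and a second step gives $X''$. We call the model *aliased* if
$$P(X''=X\ne X')>0 .$$
Our results concern identifiable models with information bounded below and a positive Lipschitz density on $[0,1]$ with almost everywhere negative derivative. Section 2 gives the full assumptions, two mild constraints on the maximization, and the local form of efficiency required of $\mathbb G_n$.

* If the model is not aliased, the two estimators are equivalent at a uniformly chosen point. Their Chernoff limit depends on the observation scheme only through the subdensity of $X$ on the event $\{X'=X\}$ (Theorem 4.1(a)).
* If the model is aliased, the equivalence fails at almost every point from which such a return is possible (Theorem 4.1(b)).
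* If the moves of the chain have a density bounded by $C|x-x'|^{-\alpha}$ with $\alpha<1/2$, the equivalence holds at fixed points (Theorem 4.2).

Theorem 4.1 needs no smoothness of the observation scheme in $x$ and no compactness of the off-diagonal part of the information operator. As in [4, 14], we use the switch relation of [9] and the argmax theorem, and our diagonal estimator is a version of the toy estimator of [12]. The off-diagonal terms are handled differently. Without aliasing they average asymptotically independent errors. With aliasing, equivalence would force two imperfectly correlated Brownian motions to peak at the same time, up to drifts of finite energy.

Section 2 introduces the model, and Section 3 gives a preliminary rate for $\hat g_n$. The main theorems are proved in Section 4, using facts on inverse processes from Section 5. Section 6 treats examples, and Section 7 lists what remains open.

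## 2. Setting and notation

A design variable $Z$, such as a sample label or a truncation window, is drawn from a fixed law. Given $Z=z$, the pair $(X,Y)\in[0,1]\times\mathcal Y$ has law
$$\frac{g(x)\,K_\theta(z,x,dy)\,dx}{W_{\theta,g}(z)},\qquad W_{\theta,g}(z)\triangleq\int_0^1w_\theta(z,x)g(x)\,dx .$$
Here $K_\theta$ is a finite kernel whose total mass $w_\theta(z,x)$ is the selection weight, and $\theta\in\Theta\subset\mathbb R^d$, with $d=0$ allowed. All spaces are Polish and $Z$ is a function of $Y$. We observe $n$ independent copies of $Y$, with empirical measure $\mathbb P_n$.

The true parameter is $(\theta_0,g_0)$, with law $P$ and expectation $E$, and $G_0$ is the distribution function of $g_0$. Decreasing functions are taken left-continuous. Lebesgue measure is written $|B|$, and $c,C$ are positive constants that may change between occurrences.

We suppose that $K_\theta(z,x,dy)=v_\theta(x,y)K_{\theta_0}(z,x,dy)$ with $v_{\theta_0}=1$. Let $\Pi$ and $\Pi^0$ denote conditional expectation under $P$ given $Y$ and given $Z$, and write $\Pi(B)=P(X\in B\mid Y)$. The likelihood ratio of one observation and the log-likelihood are
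$$\rho_{\theta,g}=\frac{\Pi r_{\theta,g}}{\Pi^0r_{\theta,g}},\qquad r_{\theta,g}\triangleq v_\theta(X,Y)\frac{g(X)}{g_0(X)},\qquad L_n(\theta,g)\triangleq\mathbb P_n\log\rho_{\theta,g}.$$
Multiplying $g$ by a constant changes neither $\rho$ nor $L_n$, so we also use them for unnormalized $g$.

We identify $(\theta,g)$ with $\eta=(\beta,h)=(\theta-\theta_0,g-g_0)$ in the Hilbert space $\mathbb H=\mathbb R^d\times L_2[0,1]$, and a function $h$ with $(0,h)$. With $\dot v$ the gradient of $v_\theta$ at $\theta_0$, the score operator is
$$\mathcal S\eta\triangleq(\Pi-\Pi^0)\{\beta^T\dot v+h(X)/g_0(X)\}.$$

**Assumption 1.**

(i) $g_0$ is Lipschitz on $[0,1]$, $g_0(1)>0$, and $g_0'<0$ almost everywhere.

(ii) $\Theta$ is compact and convex with $\theta_0$ in its interior. The first two derivatives of $\log v_\theta$ in $\theta$ are uniformly bounded, $w_{\theta_0}$ is bounded, and $\inf_zW_{\theta_0,g_0}(z)>c_0$ for a known $c_0>0$.

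(iii) No other pair $(\theta,g)$ with $g$ a bounded decreasing density gives the same law of $Y$.

(iv) $E(\mathcal S\eta)^2\ge c\|\eta\|^2$ whenever $\int h=0$.

By (ii), the conditional density of $X$ given $Z$ is bounded, and so is its marginal density $f$.

**The NPMLE.** Fix any $c_1>0$. Let $(\hat\theta_n,\hat g_n)$ be a measurable maximizer of $L_n$ over the set $\mathcal P_n$ of pairs such that $g$ is a decreasing density, $g$ is constant on $[0,c_1/n]$, and $\inf_zW_{\theta,g}(z)\ge c_0$. A maximizer exists by Helly's theorem.

The last constraint is void if the weights exceed $c_0$. The constancy constraint is also harmless for uncensored data. The unrestricted monotone NPMLE is then constant up to the smallest observation, so it satisfies the constraint with probability $1-O(c_1)$. Since $c_1$ is arbitrary, our convergence results apply to it as well.

**The chain.** Its transition kernel is $M(x,B)\triangleq E[\Pi(B)\mid X=x]$, which is reversible with respect to $f$. Define
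$$j(x)\triangleq f(x)M(x,\{x\}),\qquad a(x)\triangleq\frac{j(x)}{g_0(x)^2},\qquad 
\mathcal A\triangleq\Big\{t:\int_{x\ne t}M(x,\{t\})\,M(t,dx)>0\Big\}.$$
Thus $j$ is the subdensity of $X$ on $\{X'=X\}$.

**The information operator.** Define the self-adjoint operator $\mathcal J$ on $\mathbb H$ by
$$\langle\eta,\mathcal J\eta\rangle=E(\mathcal S\eta)^2+\Big(\int h\Big)^2 .$$
Since $\mathcal Sg_0=0$, Assumption 1(iv) gives $c\le\mathcal J\le C$. Regard $\mathbb H$ as the $L_2$ space of $[0,1]$ with $d$ extra points of unit mass. Then
$$\mathcal J=\mathcal M+\mathcal K,\qquad(\mathcal M\eta)(x)=\frac{f(x)}{g_0(x)}\int\frac{h(x')}{g_0(x')}M(x,dx')\quad(x\in[0,1]),\tag{2.1}$$
where $\mathcal M\eta$ vanishes at the extra points and $\mathcal K$ is an integral operator with a bounded kernel. The next lemma, proved in the Appendix, expresses aliasing through $\mathcal J$.

**Lemma 2.1.** *Under Assumption 1, for almost every $t$ there is a probability measure $\pi_t$ on the spectrum of $\mathcal J$, with mean $a(t)$, such that*
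$$\lim_{\epsilon\downarrow0}\epsilon^{-1}\langle1_{t+\epsilon I},\phi(\mathcal J)1_{t+\epsilon I'}\rangle=|I\cap I'|\int\phi\,d\pi_t\tag{2.2}$$
*for all continuous $\phi$ and bounded intervals $I,I'$. For almost every $t$, $\pi_t$ is degenerate if and only if $t\notin\mathcal A$. Moreover, the following are equivalent:*

* *the model is not aliased;*
* *$|\mathcal A|=0$;*
* *for almost every $x$, $M(x,\cdot)$ has no atom other than $x$.*

In particular $a$, $j$ and $f$ are bounded away from zero almost everywhere. Call $t\in(0,1)$ *good* if (2.2) holds with mean $a(t)$, $t$ is a Lebesgue point of $a$, and $g_0'(t)<0$. Almost every point is good. At a good point where $\pi_t$ is degenerate, the choice $\phi(\lambda)=(\lambda-a(t))^2$ gives
$$\|(\mathcal J-a(t))1_{t+\epsilon I}\|=o(\sqrt\epsilon).\tag{2.3}$$
Conversely, (2.3) implies (2.2) with $\pi_t=\delta_{a(t)}$.

**The Grenander-type estimator.** Given $t$, let $B_u$ be the oriented interval with
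$$1_{B_u}=1_{[0,t+un^{-1/3}]}-1_{[0,t]} .$$
Consider processes $V_n(u)$ with $V_n(0)=0$, defined when $t+un^{-1/3}$ lies in a fixed neighborhood of $t$. We call them *tame* if they are asymptotically equicontinuous on compact sets and, for each $\epsilon>0$,
$$\lim_{N\to\infty}\limsup_nP\Big(\sup_{|u|\ge N}|V_n(u)|/u^2>\epsilon\Big)=0 .$$
We call them *negligible* if $\sup_u|V_n(u)|/(1+u^2)\to0$ in probability.

The efficient influence function for $\int_Bg$ in the model without monotonicity is $\mathcal S\mathcal J^{-1}1_B$. Indeed, it is a score, and its covariance with $\mathcal S\eta$ is $\int_Bh$ whenever $\int h=0$.

**Definition 2.2.** An estimator $\mathbb G_n$ of $G_0$ is *locally efficient at $t$* if the processes $V_n(u)\triangleq n^{2/3}(\mathbb G_n-G_0)(B_u)$, for $t+un^{-1/3}\in[0,1]$, are tame and, for each fixed $u$,
$$V_n(u)=n^{2/3}\,\mathbb P_n\mathcal S\mathcal J^{-1}1_{B_u}+o_p(1).$$

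These are conditions of the kind used in [1, 23]. We take $\mathbb G_n$ upper semicontinuous and let $\tilde g_n$ be the left derivative of its least concave majorant.

## 3. Consistency of the NPMLE $\hat g_n$

Assumption 1 is in force from now on. Write $(\hat\beta,\hat h)=(\hat\theta_n-\theta_0,\hat g_n-g_0)$ and $\delta_n=(\log n/n)^{1/3}$.

**Proposition 3.1.** *We have $|\hat\beta|^2+\int\min(\hat h^2,|\hat h|)=O_p(\delta_n^2)$, and $\hat g_n(x)\le C+O_p(\delta_n^2)/x$ uniformly in $x$.*

*Proof.* Let $m$ be the least integer with $2^{-m}\le c_1/n$. For a density in $\mathcal P_n$ put $b_k=\lceil m2^{-k}g(2^{-k})\rceil$, $1\le k\le m$. Then $\sum b_k\le3m$, so there are at most $2^{4m}$ such vectors.

Given the vector, $\sqrt g$ is monotone and at most $(2^kb_k/m)^{1/2}$ on $(2^{-k},2^{1-k}]$. It is covered there by $e^{C/\epsilon}$ brackets of $L_2$-size $\epsilon(b_k/m)^{1/2}$, and $[0,2^{-m}]$ is treated like the $m$-th block. So the Hellinger bracketing entropy of these densities is at most $C\epsilon^{-1}\log n$. The same bound holds for $\{\rho_{\theta,g}\}$, for two reasons. First, $(\sqrt{\Pi r}-\sqrt{\Pi r'})^2\le\Pi(\sqrt r-\sqrt{r'})^2$. Second, $\Pi^0r_{\theta,g}$ is bounded below and Lipschitz in $\theta$ and in $g\in L_1$.

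By [24, Theorem 1], for a large constant $N$ and with probability tending to one, $L_n\le-c\delta_n^2$ at all points of $\mathcal P_n$ whose law is at Hellinger distance at least $N\delta_n$ from the truth. Flattening $g_0$ on $[0,c_1/n]$ gives a competitor with $L_n=O_p(1/n)$. Hence
$$H^2\triangleq P\big(\rho_{\hat\theta_n,\hat g_n}^{1/2}-1\big)^2=O_p(\delta_n^2).$$

Since $M(x,\{x\})$ is bounded below, there is $c>0$ with $P(\Pi(\{X\})\ge c\mid X)\ge c$. The event $\{\Pi([0,x])\ge c\}$ therefore has probability at least $c'\int_0^x\hat g_n$ under the fitted law. By Markov's inequality it has probability at most $Cx$ under $P$. The fitted probability of any event for $Y$ is at most twice its true probability plus $2H^2$. Thus
$$x\hat g_n(x)\le\int_0^x\hat g_n\le C_1(x+H^2),$$
where we may take $C_1\ge g_0(0)$. This proves the second claim.

It also shows that $g_1=\hat g_n\wedge2C_1$ satisfies $\|\hat g_n-g_1\|_1\le2C_1H^2$. Let $\eta_1,r_1,\rho_1$ correspond to $(\hat\theta_n,g_1)$. Then $P(\sqrt{\rho_1}-1)^2\le CH^2$ and $\rho_1$ is bounded, so $\|\Pi r_1-\Pi^0r_1\|_{L_2(P)}\le CH$. Helly's theorem and Assumption 1(iii) now give $\|\eta_1\|\to0$ in probability.

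In $L_2(P)$ we have $\Pi r_1-\Pi^0r_1=\mathcal S\eta_1+O(|\hat\beta|\,\|\eta_1\|)$, and $\int(g_1-g_0)=O(H^2)$. Since $\mathcal J\ge c$, we get $\|\eta_1\|=O_p(H)$. This proves the first claim. ∎

A quadratic expansion of $L_n$ requires uniform closeness to $g_0$, which fails at the end points. We remove the end effects by truncating at a level chosen by the pigeonhole principle, a device familiar from the calculus of variations.

Let $\mathcal D(\gamma)$ be the set of decreasing functions with values in $[g_0(1)-\gamma,\,g_0(0)+\gamma]$. Then
$$\|g-g_0\|_\infty\le\max\{2\gamma,\,C\|g-g_0\|^{2/3}\},\qquad g\in\mathcal D(\gamma).\tag{3.1}$$
Indeed, let $L$ be the Lipschitz constant of $g_0$. If $g(x)-g_0(x)=\epsilon>2\gamma$, then $x\ge\epsilon/2L$ and $g-g_0\ge\epsilon/2$ on $[x-\epsilon/2L,x]$. Negative deviations are symmetric.

Put $\gamma_n=n^{-1/50}$.

**Lemma 3.2.** *There is a random $\gamma\in[\gamma_n^2,\gamma_n]$ with the following properties. Let $\bar g$ be $\hat g_n$ truncated to $[g_0(1)-\gamma,g_0(0)+\gamma]$, let $\bar\eta=(\hat\beta,\bar h)=(\hat\beta,\bar g-g_0)$, and let $e=\hat g_n-\bar g$. Write $\hat r=r_{\hat\theta_n,\hat g_n}$ and $\bar r=r_{\hat\theta_n,\bar g}$.*

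*(a) $\|\bar\eta\|=O_p(\delta_n)$ and $\|e\|_1=o_p(n^{-3/5})$. With probability tending to one, $\|\bar h\|_\infty\le2\gamma$ and $e=0$ on $[n^{-1/2},1-n^{-1/2}]$.*

*(b) $L_n(\hat\theta_n,\hat g_n)-L_n(\hat\theta_n,\bar g)=o_p(n^{-2/3})$ and $\mathbb P_n\{\Pi\hat r<\frac12\Pi\bar r\}=o_p(n^{-2/3})$.*

*Proof.* At level $\gamma$ we have $|e|\le|\hat h|1\{|\hat h|>\gamma\}$. The sum of $\gamma\|e\|_1$ over the dyadic numbers $\gamma\in[\gamma_n^2,\gamma_n]$ is therefore at most $2\int\min(\hat h^2,|\hat h|)$. There are at least $c\log n$ of these numbers, so one of them satisfies
$$\gamma\|e\|_1=O_p(\delta_n^2/\log n)=o_p(n^{-2/3}).\tag{3.2}$$
The set $\{e\ne0\}$ consists of two end intervals of total length $O_p(\delta_n^2/\gamma^2)=o_p(n^{-1/2})$. Together with (3.1) this proves (a).

For (b), write $v=v_{\hat\theta_n}$ and put
$$y_\pm=\frac{\Pi(ve_\pm/g_0)}{\Pi\bar r},\qquad y=y_+-y_-,\qquad y^0=\frac{\Pi^0(ve/g_0)}{\Pi^0\bar r}.$$
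The difference of log-likelihoods is $\mathbb P_n\{\log(1+y)-\log(1+y^0)\}$. It is nonnegative with probability tending to one, because the normalized $\bar g$ is then a competitor.

Let $\chi$ be the indicator of $\{\Pi([0,n^{-9/10}])\le n^{-1/10}\}$, so that $\mathbb P_n(1-\chi)=O_p(n^{-4/5})$. Let $\psi(y)=y-\log(1+y)\ge0$. Since $y\le Cn$, $y_-\le1$ and $|y^0|\le C\|e\|_1$, the difference is at most
$$\mathbb P_n(\chi y_+-y_--y^0)-\mathbb P_n\chi\psi(y)+C\|e\|_1^2+O_p(n^{-4/5}\log n).\tag{3.3}$$

Apply Lemma A.1 and Chebyshev's inequality on $O(\log n)$ dyadic end intervals $J$. With probability tending to one, $|(\mathbb P_n-P)m_Y(B)|\le\gamma_n^2|B|$ simultaneously in these three cases:

* $m_Y(B)=\chi\Pi(1_B/g_0)$, with $B=[0,x]$ and $x\ge c_1/n$;
* $m_Y(B)=\Pi(1_B/g_0)$, with $B=(x,1]$ and $|B|\ge n^{-9/10}$;
* $m_Y(B)=\Pi^0(1_B/g_0)$, with $B$ of either kind.

Indeed, in each case $n^{-1}Em_Y(J)^2\le Cn^{-1/10}|J|^2$, and $n^{-1/10}\gamma_n^{-4}\log n\to0$.

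The function $e_+$ is a positive mixture of indicators of intervals $[0,x]$ with $x\ge c_1/n$. The function $e_-$ is a positive mixture of indicators of intervals $(x,1]$, with bounded total weight. Further, $v$ and $\bar r$ are $1+O(\gamma)$, and $E\Pi(1_B/g_0)=E\Pi^0(1_B/g_0)$. So the first term of (3.3) is at most $C\gamma\|e\|_1+Cn^{-9/10}$.

By (3.2), both the difference of log-likelihoods and $\mathbb P_n\chi\psi(y)$ are $o_p(n^{-2/3})$. Since $1+y=\Pi\hat r/\Pi\bar r$, this proves (b). ∎

## 4. Asymptotic equivalence of $\tilde g_n$ and $\hat g_n$

Let $\mathbb Y$ be the maximizer of $\mathbb W(u)-u^2$, where $\mathbb W$ is a standard two-sided Brownian motion. Let $T$ be uniform on $[0,1]$ and independent of the data, and put
$$\kappa(t)\triangleq\left|\frac{4g_0(t)^2g_0'(t)}{j(t)}\right|^{1/3}.$$

**Theorem 4.1.** *Let Assumption 1 hold. In the statements about $\tilde g_n$, let $\mathbb G_n$ be locally efficient at almost every point.*

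*(a) If the model is not aliased, then $n^{1/3}[\hat g_n(T)-g_0(T)]/\kappa(T)\xrightarrow{d}\mathbb Y$ and*
$$n^{1/3}[\hat g_n(T)-\tilde g_n(T)]\xrightarrow{P}0.\tag{4.1}$$

*(b) If the model is aliased, then (4.1) fails. Moreover, for almost every $t\in\mathcal A$, the sequence $n^{1/3}[\hat g_n(t)-\tilde g_n(t)]$ does not tend to zero in probability.*

For a fixed point we use a quantitative form of the absence of aliasing.

**Assumption 2.** There is $\alpha\in[0,1/2)$ such that, for every $x$, the restriction of $M(x,\cdot)$ to $[0,1]\setminus\{x\}$ has a density bounded by $C|x-x'|^{-\alpha}$.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and let $t_0\in(0,1)$ be a Lebesgue point of $j$ with $g_0'(t_0)<0$. Then*
$$n^{1/3}[\hat g_n(t_0)-g_0(t_0)]\xrightarrow{d}\kappa(t_0)\mathbb Y .$$
*If $\mathbb G_n$ is locally efficient at $t_0$, then also $n^{1/3}[\hat g_n(t_0)-\tilde g_n(t_0)]\xrightarrow{P}0$.*

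The proofs pass through two auxiliary estimators. Define the signed measure $\nu_n(B)\triangleq\mathbb P_n\mathcal S1_B$, whose atoms are positive. Let $\eta^\dagger=(\beta^\dagger,g^\dagger-g_0)$ maximize
$$Q_n(\eta)\triangleq\mathbb P_n\mathcal S\eta-\tfrac12\langle\eta,\mathcal J\eta\rangle$$
over $(\theta,g)\in\Theta\times\mathcal D(\gamma_n)$. Let $g^*=g_0+h^*$ maximize the diagonal criterion $\int h\,d\nu_n-\frac12\int ah^2$ over $\mathcal D(\gamma_n)$. Both exist by Helly's theorem. The first always approximates the NPMLE, and the second does so when there is no aliasing.

**Proposition 4.3.** *We have $\|\eta^\dagger\|=O_p(n^{-1/3})$ and $\|\bar\eta-\eta^\dagger\|=o_p(n^{-1/3})$.*

**Proposition 4.4.** *If the model is not aliased, then $\|\eta^\dagger-(0,h^*)\|=o_p(n^{-1/3})$ and $\sup_{\|k\|\le1}n^{2/3}E\langle k,h^*\rangle^2\to0$.*

The estimators $g^\dagger$ and $g^*$ are driven locally by $U_n(u)\triangleq n^{2/3}\nu_n(B_u)$, whereas $\tilde g_n$ is driven by $V_n$. The next two lemmas, proved in the Appendix, compare these processes. Weak convergence refers to uniform convergence on compact sets.

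**Lemma 4.5.** *At a good point $t$, the processes $U_n$ are tame and converge weakly to a two-sided Brownian motion $U$ with variance parameter $a(t)$. If $\mathbb G_n$ is locally efficient at $t$, then $(U_n,V_n)$ converges to a two-sided planar Brownian motion $(U,V)$ with covariance matrix*
$$\begin{pmatrix}a(t)&1\\1&\int\lambda^{-1}\pi_t(d\lambda)\end{pmatrix}.$$
*If $\pi_t$ is degenerate, then $V=U/a(t)$; otherwise the matrix is nonsingular. At two distinct good points with degenerate measures, the processes $U_n$ converge jointly to independent limits.*

**Lemma 4.6.** *Let $(U,V)$ be a two-sided planar Brownian motion with nonsingular covariance, and let $\tau$ maximize $V(u)-bu^2$, where $b>0$. Then, almost surely,*
$$\sup_{0<u\le1}\frac{U(\tau+u)-U(\tau)}{\sqrt u}=\infty .$$

We prove the two propositions first and then the theorems.

*Proof of Proposition 4.3.* By Lemma A.2 and (A.2), for $\epsilon\ge n^{-1/3}$,
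$$E\sup_{\|\eta\|\le\epsilon}|\mathbb P_n\mathcal S\eta|\le C\sqrt{\epsilon/n},$$
where $(\theta,g)$ ranges over $\Theta\times\mathcal D(\gamma_n)$. Since $Q_n(\eta^\dagger)\ge Q_n(0)$, we have $c\|\eta^\dagger\|^2\le\mathbb P_n\mathcal S\eta^\dagger$. Summing over dyadic shells gives the first claim.

Now restrict to $\|\eta\|\le\epsilon_n=n^{-1/3}\log n$, where $\|h\|_\infty\le2\gamma_n$ by (3.1). We have $E\rho_\eta=1$, $|\rho_\eta-1|\le C\gamma_n$, and $\|\rho_\eta-1-\mathcal S\eta\|_{L_2(P)}\le C\gamma_n\|\eta\|$. Therefore
$$E\log\rho_\eta=-\tfrac12E(\mathcal S\eta)^2+O(\gamma_n\epsilon_n^2).$$
Differentiation along line segments shows that the functions $(\log\rho_\eta-\mathcal S\eta)/\gamma_n$ satisfy the hypothesis of Lemma A.2 with constant $D$. They are bounded and have $L_2(P)$-norm at most $C\epsilon_n$. By (A.2), the supremum of $|(\mathbb P_n-P)(\log\rho_\eta-\mathcal S\eta)|$ is $O_p(\gamma_n\sqrt{\epsilon_n/n})$. Hence, uniformly on this set,
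$$L_n(\eta)=Q_n(\eta)+\tfrac12\Big(\int h\Big)^2+o_p(n^{-2/3}).\tag{4.2}$$

Flattening $g^\dagger$ on $[0,c_1/n]$ and normalizing changes $L_n$ by $O_p(1/n)$. With probability tending to one, the result lies in $\mathcal P_n$. By Lemma 3.2(b), it follows that $L_n(\bar\eta)\ge L_n(\eta^\dagger)-o_p(n^{-2/3})$.

As $|\int\bar h|\le\|e\|_1$, (4.2) gives $Q_n(\bar\eta)\ge Q_n(\eta^\dagger)-o_p(n^{-2/3})$. But $\eta^\dagger$ maximizes $Q_n$ on a convex set containing $\bar\eta$, so $Q_n(\eta^\dagger)-Q_n(\bar\eta)\ge c\|\bar\eta-\eta^\dagger\|^2$. ∎

*Proof of Proposition 4.4.* Put $\mathcal Bh=\mathcal Jh-ah$ and $\zeta=\eta^\dagger-(0,h^*)$. The first-order conditions for $\eta^\dagger$ and for $g^*$ give
$$\langle\mathcal J\eta^\dagger,\zeta\rangle\le\mathbb P_n\mathcal S\zeta=\int(g^\dagger-g^*)\,d\nu_n+O_p(n^{-1/2})\|\zeta\|\le\langle ah^*,\zeta\rangle+O_p(n^{-1/2})\|\zeta\| .$$
Subtracting $\langle\mathcal Jh^*,\zeta\rangle$, we obtain
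$$c\|\zeta\|\le\|\mathcal Bh^*\|+O_p(n^{-1/2}).\tag{4.3}$$

Let $\xi_n$ be $n^{1/3}h^*$ truncated to $[-N,N]$. By Lemma 5.3,
$$\limsup_nE\|n^{1/3}h^*-\xi_n\|^2\le C/N.\tag{4.4}$$
Let $F$ be the set of good points with degenerate $\pi_t$, which has full measure. For distinct $x,x'\in F$, Lemmas 4.5, 5.1 and 5.2 show that $\xi_n(x)$ and $\xi_n(x')$ converge jointly to independent symmetric variables. So
$$C_n(x,x')\triangleq E\,\xi_n(x)\xi_n(x')\to0,\qquad|C_n|\le N^2 .$$

By (2.1), $\mathcal B$ is given by signed measures $\mathcal B(\omega,dx)$ on $[0,1]$ of uniformly bounded variation, where $\omega$ ranges over $[0,1]$ and the $d$ extra points. For almost every $\omega$ this measure has no atoms, by Lemma 2.1. It is also carried by $F$, by stationarity of the chain. Dominated convergence gives
$$E\|\mathcal B\xi_n\|^2=\iiint C_n(x,x')\,\mathcal B(\omega,dx)\,\mathcal B(\omega,dx')\,d\omega\to0 .$$
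Similarly, $\sup_{\|k\|\le1}E\langle k,\xi_n\rangle^2\le(\iint C_n^2)^{1/2}\to0$. Both claims follow from (4.3) and (4.4) on letting $N\to\infty$. ∎

*Proof of Theorem 4.1(a).* Lemma 3.2(a) and Propositions 4.3 and 4.4 give $n^{1/3}[\hat g_n(T)-g^*(T)]\to0$ in probability.

For almost every $t$, Lemma 5.2 applies to $g^*$ with driving process $U_n/a(t)$, and to $\tilde g_n$ with driving process $V_n$. By Lemma 4.5 these processes converge jointly to the same Brownian motion, whose variance parameter is $1/a(t)$. Hence
$$n^{1/3}\big(g^*(t)-g_0(t),\ \tilde g_n(t)-g_0(t)\big)\xrightarrow{d}\kappa(t)(\mathbb Y,\mathbb Y).$$
Integration over $t$ completes the proof. ∎

*Proof of Theorem 4.1(b).* If either assertion were false, there would be a set $A\subset\mathcal A$ of positive measure with
$$\int_AE\min\{1,n^{1/3}|\hat g_n(t)-\tilde g_n(t)|\}\,dt\to0 .$$
By Lemma 3.2(a) and Proposition 4.3, the same holds with $g^\dagger$ in place of $\hat g_n$. We derive a contradiction. Functions are extended by zero outside $[0,1]$.

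*Step 1: choice of a point.* Translation is continuous in $L_1$. So, along a subsequence, for almost every $t\in A$ and all $N$,
$$E\int_{-N}^N\min\{1,n^{1/3}|g^\dagger-\tilde g_n|(t+un^{-1/3})\}\,du\to0.\tag{4.5}$$
Choose $N_0$ so that the event $\Omega_n=\{\|\eta^\dagger\|\le N_0n^{-1/3}\}$ has probability at least $3/4$. Put
$$b_{n,t}(u)=n^{1/3}(\mathcal J\eta^\dagger)(t+un^{-1/3}),\qquad R_n(t)=E\Big[1_{\Omega_n}\int\frac{b_{n,t}(u)^2}{1+u^2}\,du\Big].$$
Then $\int_0^1R_n\le C$. By Fatou's lemma, $\liminf R_n(t)<\infty$ almost everywhere along our subsequence.

We can therefore fix a good $t\in A$ and a further subsequence such that $\pi_t$ is nondegenerate, $\mathbb G_n$ is locally efficient at $t$, (4.5) holds, and $R_n(t)$ is bounded.

*Step 2: the inverse processes agree.* Let $\tau_n^\dagger(z)$ and $\tilde\tau_n(z)$ be the inverse processes (5.1) of $g^\dagger$ and $\tilde g_n$. By Lemma 5.2, $\tilde\tau_n(z)$ converges, jointly with $U_n$, to the maximizer $\tau(z)$ of $V(u)+\frac12g_0'(t)u^2-zu$.

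Fix $z>0$. The rescaled estimators differ by at least $z$ when $\tau_n^\dagger(0)<u<\tilde\tau_n(z)$, and also when $\tilde\tau_n(-z)<u<\tau_n^\dagger(0)$. Thus (4.5) forces
$$\tilde\tau_n(z)-o_p(1)\le\tau_n^\dagger(0)\le\tilde\tau_n(-z)+o_p(1).$$
The maximizer $\tau=\tau(0)$ is unique, so $\tau(\pm z)\to\tau$ as $z\downarrow0$. Writing $\tau_n=\tau_n^\dagger(0)$, we conclude that $(U_n,\tau_n)$ converges weakly to $(U,\tau)$.

*Step 3: the optimality conditions are violated.* By Lemma 5.1(a) and the Cauchy–Schwarz inequality, for $0<u\le1$,
$$U_n(\tau_n+u)-U_n(\tau_n)\le\int_{\tau_n}^{\tau_n+u}b_{n,t}\le\sqrt u\,\Big(\int_{\tau_n}^{\tau_n+1}b_{n,t}^2\Big)^{1/2}.$$
Since $R_n(t)$ is bounded and $\tau_n$ is tight, the last factor is at most a constant $N_1$ with probability at least $1/2$.

Apply the portmanteau theorem to finitely many rational $u$ at a time. It follows that, with probability at least $1/2$, $U(\tau+u)-U(\tau)\le N_1\sqrt u$ for all $u\in(0,1]$. The covariance of $(U,V)$ is nonsingular by Lemma 4.5, so this contradicts Lemma 4.6. ∎

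*Proof of Theorem 4.2.* By (2.1) and Assumption 2, for $x\in[0,1]$,
$$(\mathcal S^*\mathcal S\eta)(x)=\frac{f(x)}{g_0(x)}E[\mathcal S\eta\mid X=x]=a(x)h(x)+\langle k_x,\eta\rangle,\qquad\sup_x\|k_x\|<\infty.\tag{4.6}$$
By symmetry $\|\mathcal J1_B-a1_B\|\le C|B|$. So (2.3) holds at $t_0$, which is therefore good with degenerate $\pi_{t_0}$. The model is not aliased, and Propositions 4.3 and 4.4 apply.

We work in $\mathcal N=[t_0/2,(1+t_0)/2]$, where $\hat g_n=\bar g$ with probability tending to one. Define
$$s_\eta(B)=\frac{\Pi(v_\theta1_B/g_0)}{\Pi r_{\theta,g}}-\frac{\Pi^0(v_\theta1_B/g_0)}{\Pi^0r_{\theta,g}},\qquad\Gamma_n(B)=\mathbb P_ns_{(\hat\beta,\hat h)}(B).$$

*Step 1: the Karush–Kuhn–Tucker conditions.* By Proposition 3.1, the constraint on $W_{\theta,g}$ is inactive with probability tending to one. Adding a small multiple of $1_{[0,x]}$ to $\hat g_n$ and normalizing then shows that $\Gamma_n([0,x])\le0$ for $x\ge c_1/n$. Also $\int\hat g_n\,d\Gamma_n=0$. Writing $\hat g_n$ as an integral of its level sets gives
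$$\Gamma_n(\{\hat g_n\ge l\})=0\tag{4.7}$$
for almost every $l>0$. By left-continuity in $l$, this holds for all $l>0$.

*Step 2: removal of the end effects.* For $B\subset\mathcal N$, both $s_{(\hat\beta,\hat h)}(B)$ and $s_{\bar\eta}(B)$ are bounded. Their difference is at most
$$C\,1\{\Pi\hat r<\tfrac12\Pi\bar r\}+C\,\Pi(B)\,\Pi|e|+C|B|\,\|e\|_1 .$$
Take $B=B_u$ and apply $n^{2/3}\mathbb P_n$. The first and last terms are negligible by Lemma 3.2.

For the middle term, Proposition 3.1 and Lemma 3.2(a) give, with probability tending to one,
$$|e(x)|\le q_n(x)\triangleq C\Big\{1+\frac{n^{-1/2}}{x\vee(c_1/n)}\Big\}1\{x\wedge(1-x)\le n^{-1/2}\}.$$
Assumption 2 gives $E[\Pi(J)\,\Pi q_n]\le C|J|n^{-1/2}\log n$ for $J\subset\mathcal N$. Markov's inequality on dyadic intervals around $t_0$ shows that the middle term is negligible too.

*Step 3: the empirical part.* Let $J$ be an interval and $D=C\{\Pi(J)+|J|\}$. Consider the functions $s_\eta(B)-s_0(B)$, with $B\subset J$ an interval, $g$ decreasing and $|\beta|+\|h\|_\infty\le3\gamma_n$. They have envelope $C\gamma_nD$. By Lemma A.2 and the brackets in the proof of Lemma A.1, their bracketing entropy at radius $\epsilon\|D\|_{L_2(P)}$ is at most $C/\epsilon$.

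By (A.1), the expected supremum of $|\mathbb P_n-P|$ over this class is at most $C(\gamma_n|J|/n)^{1/2}$. Summing over dyadic intervals shows that $n^{2/3}(\mathbb P_n-P)s_{\bar\eta}(B_u)-U_n(u)$ is negligible.

*Step 4: the population part.* The measure $Ps_{\bar\eta}$ has density
$$\frac{f(x)}{g_0(x)}E\Big[v_{\hat\theta_n}\Big(\frac1{\Pi\bar r}-\frac1{\Pi^0\bar r}\Big)\Bigm|X=x\Big],$$
with $\bar\eta$ held fixed in the expectation. The integrand equals $-\mathcal S\bar\eta+O(\gamma_n)(\|\bar\eta\|+\Pi|\bar h|)$. Assumption 2 gives $E[\Pi|\bar h|\mid X=x]\le|\bar h(x)|+C\|\bar h\|$. By (4.6), the density is therefore
$$-a_n(x)\bar h(x)-\langle k_x,\bar\eta\rangle+O(\gamma_n\|\bar\eta\|),\qquad\text{where }\|a_n-a\|_\infty\le C\gamma_n .$$

The last term contributes a negligible process, since $\|\bar\eta\|=O_p(n^{-1/3})$. The process $n^{2/3}\int_{B_u}\langle k_x,\bar\eta\rangle\,dx$ has Lipschitz constant $O_p(1)$ in $u$. For fixed $u$ it equals $n^{1/3}\langle k,\bar\eta\rangle$ for a nonrandom $k$ of norm at most $C|u|$. This tends to zero in probability by Propositions 4.3 and 4.4, so the process is also negligible.

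*Step 5: conclusion.* We have shown that, up to a negligible process,
$$n^{2/3}\Big\{\Gamma_n(B_u)+\int_{B_u}a_n(\hat g_n-l)\Big\}=U_n(u)+n^{2/3}\int_{B_u}a_n(g_0-l).$$
Take $l=g_0(t_0)+zn^{-1/3}$. With probability tending to one, the right end point of $\{\hat g_n\ge l\}$ lies in $\mathcal N$. It maximizes both terms on the left, the first by (4.7) and the second by monotonicity. So Lemma 5.2 applies to $\hat g_n$, with $\omega_n=a_n/a(t_0)$ and limit process $U/a(t_0)$.

If $\mathbb G_n$ is locally efficient at $t_0$, the lemma applies jointly to $\tilde g_n$, with the same limit process by Lemma 4.5. Both claims follow. ∎

## 5. Tightness of the inverse processes

For a decreasing function $g_n$ put $x_l=\sup\{x:g_n(x)\ge l\}$, with $\sup\emptyset=0$. Its inverse process at $t$ is
$$\tau_n(z)\triangleq n^{1/3}\big(x_{g_0(t)+zn^{-1/3}}-t\big).\tag{5.1}$$
The switch relation states that $n^{1/3}[g_n(t)-g_0(t)]\ge z$ if and only if $\tau_n(z)\ge0$. For $\tilde g_n$, the point $x_l$ maximizes $\mathbb G_n(x)-lx$. The auxiliary estimators have similar descriptions.

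**Lemma 5.1.** *Let $g_0(1)-\gamma_n<l<g_0(0)+\gamma_n$.*

*(a) For $g^\dagger$, the point $x_l$ maximizes $x\mapsto\nu_n([0,x])-\int_0^x\mathcal J\eta^\dagger$.*

*(b) For $g^*$, the point $x_l$ maximizes $x\mapsto\nu_n([0,x])+\int_0^xa(g_0-l)$.*

*Proof.* Let $\Gamma(dx)=\nu_n(dx)-(\mathcal J\eta^\dagger)(x)\,dx$, which almost surely has no atom at $0$. By the first-order condition, $g^\dagger$ maximizes $\int g\,d\Gamma$ over $\mathcal D(\gamma_n)$. Up to a constant, this integral is $\int\Gamma(\{g\ge l\})\,dl$ over the stated range of $l$. So $\{g^\dagger\ge l\}$ maximizes $\Gamma$ among initial intervals for almost every $l$, and for every $l$ by left-continuity.

The same argument applies to $g^*$ with $\Gamma(dx)=\nu_n(dx)-ah^*dx$. Adding $\int_0^xa(g^*-l)$, which is also maximized at $x_l$, gives (b). ∎

**Lemma 5.2.** *Let $g_0'(t)<0$, and let $X_n$ be tame processes converging weakly to $\sigma\mathbb W$. Let $\omega_n$ be random functions with $c\le\omega_n\le C$ and $n^{1/3}\int_{B_u}|\omega_n-1|\to0$ in probability for every $u$. Suppose that for each $z$, with probability tending to one, $\tau_n(z)$ maximizes*
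$$X_n(u)+n^{2/3}\int_{B_u}\omega_n(x)\{g_0(x)-g_0(t)-zn^{-1/3}\}\,dx .$$
*Then $\tau_n(z)$ converges weakly to the maximizer of $\sigma\mathbb W(u)+\frac12g_0'(t)u^2-zu$. Further, $n^{1/3}[g_n(t)-g_0(t)]$ converges weakly to the slope at zero of the least concave majorant of $\sigma\mathbb W(u)+\frac12g_0'(t)u^2$, which is distributed as $|4\sigma^2g_0'(t)|^{1/3}\mathbb Y$.*

*These convergences are joint over finitely many levels, points and estimators, and joint with the driving processes, whenever the latter converge jointly.*

*Proof.* Monotonicity and $g_0'(t)<0$ give $|g_0(x)-g_0(t)|\ge c|x-t|$ on $[0,1]$. The drift is therefore at most $-cu^2+C|zu|$. The criterion vanishes at $u=0$, so tameness gives $\tau_n(z)=O_p(1)$.

On compact sets the drift converges uniformly to $\frac12g_0'(t)u^2-zu$. The limiting criterion is continuous, tends to $-\infty$, and has a unique maximizer. Tight maximizers then converge jointly, by the argmax theorem ([16, Theorem 2.7]; [14, Theorem 6.1]).

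The limiting maximizer has a continuous law, so the switch relation gives the second claim. The law of the slope follows from Brownian scaling; see [4, Lemmas 4.6 and 4.7]. ∎

**Lemma 5.3.** *For $N\ge1$, $\ \limsup_nE\int(n^{1/3}|h^*|-N)_+^2\le C/N$.*

*Proof.* Suppose $h^*(x)>\epsilon$. Put $l=g_0(x)+\epsilon$ and $x'=(x-\epsilon/2L)_+$. Then $x_l\ge x$, and $g_0-l\le-\epsilon/2$ to the right of $x'$. Lemma 5.1(b) gives $\nu_n((x',x_l])\ge c\epsilon(x_l-x')$.

By Lemma A.1 on dyadic intervals starting at $x'$, this event has probability at most $C/\{n\epsilon^2\min(x,\epsilon)\}$. Negative deviations are symmetric. Hence, for $1\le z\le Cn^{1/3}$,
$$\int_0^1P(n^{1/3}|h^*(x)|>z)\,dx\le Cz^{-3}+Cz^{-2}n^{-1/3}\log n .$$
Since $h^*$ is bounded, it remains to multiply by $2z$ and integrate over $[N,Cn^{1/3}]$. ∎

## 6. Examples

### 6.1. The unconstrained NPMLE

Suppose that $Y$ contains an indicator $\Delta$. If $\Delta=1$, then $X$ is observed. If $\Delta=0$, then $\Pi(dx)=\ell_Y(x)g_0(x)\,dx$. Let $(\tilde\theta_n,\mathbb G_n)$ maximize, over $\Theta$ and all distributions $G$ on $[0,1]$, the product over the sample of
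$$\frac{[v_\theta G(\{X\})]^\Delta\,[\int v_\theta\ell_Y\,dG]^{1-\Delta}}{\int w_\theta(Z,x)\,dG(x)} .$$
This includes the estimators of Vardi and Turnbull. Put
$$D(x)=E\big[w_{\theta_0}(Z,x)/W_{\theta_0,g_0}(Z)-(1-\Delta)\ell_Y(x)\big].$$
Then $j=g_0D$ is the subdensity of the exact observations.

**Proposition 6.1.** *Let Assumptions 1 and 2 hold, and let $D$ be continuous at $t_0\in(0,1)$. Suppose that the functions $w_{\theta_0}(Z,\cdot)$, and those $\ell_Y$ that do not vanish identically on a fixed neighborhood of $t_0$, are uniformly bounded and of uniformly bounded variation. If*
$$|\tilde\theta_n-\theta_0|+\|\mathbb G_n-G_0\|_\infty=o_p(n^{-1/3}),$$
*then $\mathbb G_n$ is locally efficient at $t_0$.*

*Proof.* Differentiating along $(1+\epsilon1_B)\,d\mathbb G_n$ gives $\mathbb P_n\Delta1_B(X)=\int_BD_n\,d\mathbb G_n$, where
$$D_n(x)=\mathbb P_n\Big[\frac{w_{\tilde\theta_n}(Z,x)}{\int w_{\tilde\theta_n}d\mathbb G_n}-(1-\Delta)\frac{v_{\tilde\theta_n}(x,Y)\ell_Y(x)}{\int v_{\tilde\theta_n}\ell_Y\,d\mathbb G_n}\Big].$$
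By integration by parts, the denominators that matter near $t_0$ are uniformly within $o_p(n^{-1/3})$ of their true values. Averages of uniformly bounded processes of uniformly bounded variation converge uniformly at rate $n^{-1/2}$ [20, Example 2.11.16]. So $D_n-D=o_p(n^{-1/3})$ uniformly on a neighborhood of $t_0$ on which $D\ge c$.

On that neighborhood, $V_n(u)$ equals $n^{2/3}(\mathbb P_n-P)[\Delta1_{B_u}(X)/D(X)]$ plus a negligible process, and is tame by Lemma A.1. Outside it, uniform consistency gives the required bound.

Finally, in $L_2(P)$ the function $\Delta1_{B_u}(X)/D(X)$ is within $o(n^{-1/6})$ of $\mathcal S1_{B_u}/a(t_0)$. By (2.3), the latter is within $o(n^{-1/6})$ of $\mathcal S\mathcal J^{-1}1_{B_u}$. ∎

### 6.2. Particular models

Throughout, $g_0$ satisfies Assumption 1(i).

**Biased sampling with unknown parameters.** Let $P(Z=i)=\lambda_i>0$ for $i=1,\dots,s$, and let $Y=(Z,X)$. Suppose that the weights are bounded away from zero and satisfy Assumption 1(ii), and that $w_\theta(s,\cdot)$ is free of $\theta$. Suppose also that $\theta$ would be identifiable, with nonsingular Fisher information, if $g_0$ were known.

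Sample $s$ identifies $g$ and gives $E(\mathcal S\eta)^2\ge c\|h\|^2$ when $\int h=0$. Assumptions 1(iii) and (iv) follow. The chain never moves, so Theorem 4.2 applies with
$$j(t)=g_0(t)\sum_{i=1}^s\lambda_i\frac{w_{\theta_0}(i,t)}{W_{\theta_0,g_0}(i)} .$$
This is the limit of [3, 4], so estimating $\theta$ has no first-order cost.

If the weights have bounded variation and are continuous at $t_0$, Proposition 6.1 gives the equivalence whenever the unconstrained estimator is $\sqrt n$-consistent. Conditions for that are given in [7] for known weights and in [6] for unknown $\theta$. For random sample labels this recovers the main theorem of [4] and extends it to unknown parameters.

**Selection bias followed by censoring.** Let the weights be known and bounded away from zero and infinity. Suppose that an independent censoring mechanism reports either $X$ or a nondegenerate interval $I\ni X$, and that the probability of an exact report given $(Z,X)$ is bounded below.

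The exact observations give Assumptions 1(iii) and (iv). A censored observation has a continuous conditional law, so there is no aliasing. Thus Theorem 4.1(a) holds for every law of the intervals.

The moves of the chain have density at most $C\,E[\,|I|^{-1}1\{|I|\ge|x-x'|\}\mid X=x]$. So Assumption 2 holds if $P(\Delta=0,|I|\le\epsilon\mid X)\le C\epsilon^b$ for some $b>1/2$. For double censoring without selection bias, conditions that give the rate needed in Proposition 6.1 are in [13].

**Two randomized response designs.** Let $\mathbb F_n$ be the empirical measure of the responses, and let $1/2<p<1$. In both designs a respondent reports $X$ with probability $p$, and we are not told when this happens.

In the first design, the alternative report is an independent draw from a known law $Q$ on $[0,1]$ with bounded density $q$. In the second, a continuous version of Warner's design [22], it is $1-X$. The natural estimators are, respectively,
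$$\mathbb G_n(B)=\frac{\mathbb F_n(B)-(1-p)Q(B)}p,\qquad\mathbb G_n(B)=\frac{p\,\mathbb F_n(B)-(1-p)\mathbb F_n(1-B)}{2p-1}.$$
The maps $h\mapsto ph$ and $h\mapsto ph+(1-p)h(1-\cdot)$ are invertible on $L_2$. So Assumption 1 holds in both designs, and $\mathcal S$ maps onto the centered functions in $L_2(P)$. The influence function of each linear estimator is therefore the efficient one. By Lemma A.1, both are locally efficient at every interior point.

The first design satisfies Assumption 2, with $j=p^2g_0^2/\{pg_0+(1-p)q\}$. The equivalence holds at almost every fixed point, although no observation is known to be exact. In the second design the chain can move from $x$ to $1-x$ and back. By Theorem 4.1(b), the equivalence fails at almost every fixed point.

## 7. Discussion

Within the models of Assumption 1, the equivalence is decided by the atoms of one Markov kernel. The atom on the diagonal determines the local information. The continuous part has no first-order effect when it is the only other part. Any further atoms, present on a set of positive measure, separate the NPMLE from the Grenander-type estimator.

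Several questions remain. Without Assumption 2 we have proved the equivalence only at a random point, and we do not know whether it holds at almost every fixed point. For aliased models we have not identified the limit of $\hat g_n$ or compared the risks of the two estimators. Theorem 4.1 takes $\mathbb G_n$ as given: Section 6 supplies such estimators on both sides of the criterion, but we have not constructed one for every model. Hazard rates, prescribed sample sizes and models whose information is not bounded below are not treated.

## Appendix A: Proofs of auxiliary lemmas

We use three results from [20], where $N_{[\,]}$ denotes a bracketing number in $L_2(P)$.

First, uniformly bounded monotone functions have bracketing entropy at most $C/\epsilon$ in $L_2(\mu)$, for every probability measure $\mu$ (Theorem 2.7.5).

Second, for a class $\mathcal F$ with envelope $F$ (Theorems 2.14.2 and 2.14.5),
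$$\Big\|\sup_{\mathcal F}|\mathbb P_n-P|\Big\|_2\le\frac{C\|F\|_2}{\sqrt n}\int_0^1\sqrt{1+\log N_{[\,]}(\epsilon\|F\|_2)}\,d\epsilon.\tag{A.1}$$

Third, suppose that $\mathcal F$ is uniformly bounded, that $\log N_{[\,]}(\epsilon)\le C/\epsilon$, and that its members have norm at most $C\delta$, where $n^{-1/3}\le\delta\le C$. Then (Lemma 3.4.2)
$$E\sup_{\mathcal F}|\mathbb P_n-P|\le C\sqrt{\delta/n}.\tag{A.2}$$

**Lemma A.1.** *Let $m_Y$ be a positive measure on $[0,1]$ depending on $Y$, with bounded total mass and $Em_Y(B)\le C|B|$. For every interval $J$, with the supremum over its subintervals,*
$$E\sup_{B\subset J}|(\mathbb P_n-P)m_Y(B)|^2\le Cn^{-1}Em_Y(J)^2\le C|J|/n .$$
*The processes $n^{2/3}(\mathbb P_n-P)m_Y(B_u)$ are tame.*

*Proof.* Put $F=m_Y(J)$. The measure $B\mapsto E[Fm_Y(B)]$ on $J$ has no atoms, has total mass $EF^2$, and dominates $Em_Y(B)^2$. Cutting $J$ into $\lceil\epsilon^{-2}\rceil$ intervals of equal mass gives $C\epsilon^{-4}$ brackets of size $2\epsilon\|F\|_2$. The inequality follows from (A.1).

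The same brackets give equicontinuity on compact sets by [20, Theorem 2.11.23]. The tail condition follows from the inequality applied on dyadic intervals. ∎

**Lemma A.2.** *Let $\theta\in\Theta$ and let $g$ range over a uniformly bounded set of decreasing functions. If*
$$|F_\eta-F_{\eta'}|\le D(Y)\{|\beta-\beta'|+\Pi|h-h'|+\|h-h'\|_1\},$$
*then $\log N_{[\,]}(\epsilon\|D\|_2)\le C/\epsilon$ for the class $\{F_\eta\}$.*

*Proof.* Let $\mu(B)=E[D^2\Pi(B)]/ED^2$. Cover the decreasing functions by $e^{C/\epsilon}$ brackets of size $\epsilon$ in $L_2(\mu+\text{Lebesgue})$, and cover $\Theta$ by balls of radius $\epsilon$. If $b$ is the width of a bracket, Jensen's inequality gives $E[D^2(\Pi b)^2]\le ED^2\int b^2d\mu$. So the $F_\eta$ belonging to one ball and one bracket lie in a bracket of size $C\epsilon\|D\|_2$. ∎

*Proof of Lemma 2.1.* By (2.1), each power $\mathcal J^k$ is given by signed measures $J_k(x,\cdot)$ whose variation is bounded uniformly in $x$. Let $m_{k,i}(x)$ be the variation of $J_k(x,\cdot)$ on $\{x':0<|x'-x|\le1/i\}$. It decreases to zero as $i\to\infty$.

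Let $t$ be a common Lebesgue point of all the functions $m_{k,i}$ and $x\mapsto J_k(x,\{x\})$. Splitting off the atom at $x$ shows that the left side of (2.2), for $\phi(\lambda)=\lambda^k$, equals $|I\cap I'|\,J_k(t,\{t\})$.

Taking $I=I'=[0,1]$, we see that the numbers $J_k(t,\{t\})$ are limits of moments of spectral probability measures of $\mathcal J$. They are thus the moments of a probability measure $\pi_t$ on its spectrum. Uniform approximation by polynomials gives (2.2).

The mean of $\pi_t$ is $J_1(t,\{t\})=a(t)$. In particular $f\ge j\ge c$ almost everywhere. For each $x$, the measure $M(x,\cdot)$ has countably many atoms. So, by Fubini's theorem, $\mathcal K$ contributes nothing to $J_2(t,\{t\})$ for almost every $t$. Therefore
$$\operatorname{Var}(\pi_t)=\int_{x\ne t}\frac{f(t)f(x)}{g_0(t)^2g_0(x)^2}\,M(x,\{t\})\,M(t,dx).$$
For almost every $t$, this is positive exactly when $t\in\mathcal A$.

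Finally, $P(X''=X\ne X')$ is the integral against $f$ of the function defining $\mathcal A$. By reversibility it also equals $\int f(x)\sum_{t\ne x}M(x,\{t\})^2\,dx$. This gives the stated equivalences. ∎

*Proof of Lemma 4.5.* Tameness follows from Lemma A.1, so we only need the finite-dimensional limits. For a polynomial $\phi$, the variables $\mathcal S\phi(\mathcal J)1_{B_u}$ are centered and uniformly bounded. Lindeberg's theorem therefore applies to $n^{2/3}\mathbb P_n\mathcal S\phi(\mathcal J)1_{B_u}$.

We have $\mathcal S^*\mathcal S=\mathcal J-1\otimes1$. The rank-one term does not contribute to the limiting covariances, because $n^{1/6}1_{B_u}\to0$ weakly in $\mathbb H$. By (2.2), the limits for polynomials $\phi_1,\phi_2$ are Brownian motions with covariance parameter $\int\lambda\,\phi_1(\lambda)\phi_2(\lambda)\,\pi_t(d\lambda)$.

Replacing $1/\lambda$ by a polynomial within $\epsilon$ of it on the spectrum causes an error of variance at most $C\epsilon^2|u|$, uniformly in $n$. So the conclusion extends to $\phi(\lambda)=1/\lambda$, which gives the stated matrix. By Jensen's inequality its determinant is positive unless $\pi_t$ is degenerate, in which case $V=U/a(t)$.

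For two distinct points, the local intervals are eventually disjoint. The cross-covariances then tend to zero by (2.3) and the Cauchy–Schwarz inequality. ∎

*Proof of Lemma 4.6.* We first show that, almost surely,
$$\liminf_{u\downarrow0}|V(\tau+u)-V(\tau)|/\sqrt u<\infty.\tag{A.3}$$
On $\{|\tau|<N\}$, the point $\tau$ maximizes $V(u)-bu^2$ over $[-N,N]$. By the Cameron–Martin theorem, it suffices to prove (A.3) at the maximum of a driftless Brownian motion on a compact interval.

The path after that maximum is a rescaled and reflected Brownian meander [5]. The law of the meander is absolutely continuous with respect to that of a three-dimensional Bessel process $R$ [15]. The law of $R(u)/\sqrt u$ does not depend on $u$, so Fatou's lemma gives (A.3).

Now write $U=\lambda V+U'$, where $U'$ is a nondegenerate Brownian motion independent of $V$. Condition on $V$, and choose $u_k\downarrow0$ along which the ratio in (A.3) is bounded. For each $N$, the event that $U'(\tau+u_k)-U'(\tau)\ge N\sqrt{u_k}$ infinitely often has positive conditional probability. By Blumenthal's zero–one law it has probability one, and the lemma follows. ∎

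## References

[1] Anevski, D. and Hössjer, O. (2006). A general asymptotic scheme for inference under order restrictions. *Ann. Statist.* **34** 1874–1930.

[2] Banerjee, M. (2007). Likelihood based inference for monotone response models. *Ann. Statist.* **35** 931–956.

[3] Chan, K. C. G., Ling, H. K., Sit, T. and Yam, S. C. P. (2018). Estimation of a monotone density in $s$-sample biased sampling models. *Ann. Statist.* **46** 2125–2152.

[4] Chan, K. C. G., Ling, H. K., Sit, T. and Yam, S. C. P. (2021). On asymptotic equivalence of the NPMLE of a monotone density and a Grenander-type estimator in multi-sample biased sampling models. *Electron. J. Stat.* **15** 2876–2904.

[5] Denisov, I. V. (1984). A random walk and a Wiener process near a maximum. *Theory Probab. Appl.* **28** 821–824.

[6] Gilbert, P. B. (2000). Large sample theory of maximum likelihood estimates in semiparametric biased sampling models. *Ann. Statist.* **28** 151–194.

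[7] Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.* **16** 1069–1112.

[8] Grenander, U. (1956). On the theory of mortality measurement, Part II. *Skand. Aktuarietidskr.* **39** 125–153.

[9] Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Vol. II* 539–555.

[10] Groeneboom, P. (1996). Lectures on inverse problems. In *Lecture Notes in Math.* **1648** 67–164. Springer.

[11] Groeneboom, P. and Jongbloed, G. (2025). Nonparametric estimation in uniform deconvolution and interval censoring. arXiv:2504.14555.

[12] Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.

[13] Gu, M. G. and Zhang, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. *Ann. Statist.* **21** 611–624.

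[14] Huang, J. and Wellner, J. A. (1995). Estimation of a monotone density or monotone hazard under random censoring. *Scand. J. Statist.* **22** 3–33.

[15] Imhof, J.-P. (1984). Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. *J. Appl. Probab.* **21** 500–510.

[16] Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

[17] Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81** 27–40.

[18] Lopuhaä, H. P. and Nane, G. F. (2013). Shape constrained non-parametric estimators of the baseline distribution in Cox proportional hazards model. *Scand. J. Statist.* **40** 619–646.

[19] Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *J. Roy. Statist. Soc. Ser. B* **38** 290–295.

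[20] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[21] Vardi, Y. (1985). Empirical distributions in selection bias models. *Ann. Statist.* **13** 178–203.

[22] Warner, S. L. (1965). Randomized response: a survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.* **60** 63–69.

[23] Westling, T. and Carone, M. (2020). A unified study of nonparametric inference for monotone functions. *Ann. Statist.* **48** 1001–1024.

[24] Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23** 339–362.
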